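# A Square-Root Condition Number Barrier for Linear Regression with a Diffusion Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion prior is trained before the observations are known and is later accessed through its denoiser. We quantify the accuracy that this costs in $d$-dimensional linear models with Gaussian noise and a fixed full-rank design. For a discrete prior of entropy at most $H$, an exact posterior sample has prediction error at most $4H$. Suppose that an algorithm makes $Q\ge\lceil\sqrt\kappa\rceil$ exact queries to the diffusion model and that $C\log(2dQ)\le H\le d$. We prove that its optimal error, in the worst case over such priors and over designs of condition number $\kappa$, is $\Theta(\min\{d,H\sqrt\kappa\})$. The lower bound allows unlimited computation and infinite precision. The upper bound needs only $\lceil\sqrt\kappa\rceil$ denoiser calls. Both follow from bounds for each individual design, which differ only in constants and in the $O(\log(2dQ))$ worst-measured directions. We also derive lower bounds for a single prior as the sample size grows, and for contextual bandits.

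## 1 Introduction

A *diffusion model* [2] describes a distribution by the functions that remove isotropic Gaussian noise from its samples. Kveton et al. [1] use such a model as the prior in linear models and contextual bandits. Their sampler, LaplaceDPS, calls the model a fixed number of times, however many observations there are. They prove that it is asymptotically consistent, and they suggest that a regret analysis could start from bounds that improve with lower prior entropy.

Least squares is also consistent, and it ignores the prior. The purpose of a prior is to get a smaller error from the same data. In the usual normalization, least squares has prediction error $d$, while an exact posterior sample has error at most $4H$ for a prior of entropy $H$. We ask how much of this gain can be kept by *any* algorithm that accesses the prior through $Q$ queries to its diffusion model.

Our first contribution is a lower bound for every full-rank design (Theorem 2). When $C\log(2dQ)\le H\le d$, it gives error $\Omega(\min\{d,H\sqrt\kappa\})$ for some prior and some design of condition number $\kappa$. The diffusion model is exact, and the algorithm knows this. That is the main difficulty, because exact answers can be combined to cancel large terms and reveal small ones. We hide the true parameter from all linear combinations of the answers at once.

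Our second contribution is an algorithm with error at most $44\min\{d,H\sqrt\kappa\}$ for every prior of entropy at most $H$ (Theorem 4). It calls the exact denoiser at most $\lceil\sqrt\kappa\rceil$ times, at one noise level. In the range above, raising the budget to $e^{cH}$ calls therefore improves the worst-case error by at most a constant factor.

Finally, we return to the two settings of [1]. With a bounded number of calls, the gap to the exact posterior can persist for one fixed prior along a sequence of growing sample sizes (Theorem 6). In two-action contextual bandits with $n\ge Cd^3$ rounds and $H$ in the range above, the regret can be $\Omega(\sqrt{dn})$ while that of exact Thompson sampling is $O(\sqrt{Hn})$ (Theorem 7).

## 2 Setting

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. Logarithms are natural. The letters $c,C,C_1$ denote positive universal constants.

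### 2.1 Linear Model

The parameter $\theta_*\in\mathbb R^d$ is drawn from a prior $P$. We observe $y_\ell=\phi_\ell^\top\theta_*+\varepsilon_\ell$, with fixed features $\phi_\ell$ and independent $\varepsilon_\ell\sim\mathcal N(0,\sigma^2)$. The *design* is $\Lambda=\sigma^{-2}\sum_\ell\phi_\ell\phi_\ell^\top$, which is $\bar\Sigma^{-1}$ in [1]. We assume $\Lambda\succ0$ and use coordinates in which
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d,\qquad \kappa=\lambda_1/\lambda_d .$$

The least-squares estimate $\bar\theta\sim\mathcal N(\theta_*,\Lambda^{-1})$ is sufficient, so we treat it as the data. The *error* of an estimate or sample $\hat\theta$ is
$$\operatorname{err}(\hat\theta)=\mathbb E\|\hat\theta-\theta_*\|_\Lambda^2=\sigma^{-2}\sum_\ell\mathbb E\big(\phi_\ell^\top\hat\theta-\phi_\ell^\top\theta_*\big)^2 .$$
Thus $\operatorname{err}(\bar\theta)=d$. The following benchmark is standard.

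**Lemma 1.** *If $P$ is discrete with entropy at most $H$, then the posterior mean has error at most $2H$, and an exact posterior sample has error at most $4H$.*

*Proof.* Let $\operatorname{mmse}(s)$ be the error in the $\Lambda$-norm of the posterior mean under design $s\Lambda$. It is nonincreasing in $s$, and $\frac12\int_0^1\operatorname{mmse}(s)\,ds=I(\theta_*;\bar\theta)\le H$ by the I-MMSE identity [21]. A posterior sample has twice the error of the posterior mean. ∎

### 2.2 Access to the Diffusion Model

The *denoiser* of $P$ at noise variance $v>0$ is
$$D(x,v)=\frac{\int\theta\,e^{-\|x-\theta\|^2/2v}\,dP(\theta)}{\int e^{-\|x-\theta\|^2/2v}\,dP(\theta)} .$$
Our lower bounds allow more than calls to $D$. A *query* is either an independent sample from $P$, or a pair $(x,v)$ that is answered with the exact value of
$$\int(1,\ \theta,\ \theta\theta^\top)\,e^{-\|x-\theta\|^2/2v}\,dP(\theta). \tag{1}$$
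This determines the diffused density, the score, the denoiser, and its Jacobian. A *$Q$-query algorithm* sees $\Lambda$ and $\bar\theta$, makes at most $Q\ge1$ adaptive queries, and outputs $\hat\theta$. It may be randomized, and its computation is unrestricted.

In a perfectly trained model, the reverse mean $\mu_t(s_t)$ of [1] is a known linear combination of $s_t$ and $D(s_t/\sqrt{\bar\alpha_t},(1-\bar\alpha_t)/\bar\alpha_t)$. So LaplaceDPS with $T$ stages is a $T$-query algorithm, and so is DPS [3].

## 3 Error Bounds

Section 3.1 states the lower bound and Section 3.2 explains its construction. Section 3.3 gives the algorithm. Section 3.4 treats a fixed prior.

Let $\gamma_i=1/\lambda_{d+1-i}$ be the noise variances of $\bar\theta$ in decreasing order. For $H\in[d]$ and $j\ge1$, define
$$V_j=\sum_{i=j}^{H}\gamma_i,\qquad \Psi_j=\min_{0\le m\le d}\Big\{m+\sqrt{H\lambda_{m+1}V_j}\Big\},$$
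where $\lambda_{d+1}=0$ and empty sums are zero. Scaling $\Lambda$ does not change $\Psi_j$, and $\Psi_j\le\Psi_1\le\min\{d,H\sqrt\kappa\}$. Throughout,
$$J=\lceil C\log(2dQ)\rceil$$
for a sufficiently large $C$.

### 3.1 Lower Bound

**Theorem 2.** *For every $\Lambda\succ0$, every $H\in[d]$, and every $Q$-query algorithm, there is a prior on at most $e^H$ points for which*
$$\operatorname{err}(\hat\theta)\ge c\,(H+\Psi_J).$$

*Proof.* See Appendix A.2. The term $H$ comes from a hypercube prior. The term $\Psi_J$ comes from Lemma 3 below. ∎

### 3.2 Key Construction in Theorem 2

Let $L=800(Q+1)(d+1)^2$ and $j_0=\lceil8\log(10L^2)\rceil$. Note that $j_0=O(\log(2dQ))$.

**Lemma 3.** *Let $k,m$ be integers with $k\ge j_0$ and $16k\le m\le d-k$. Let $S=\sum_{i=1}^k\gamma_{\max\{i,j_0\}}$ and suppose that*
$$m^2\le k\lambda_mS .$$
*Then there is a random prior, with at most $e^{C_1k}$ atoms, each of squared norm at most $C_1kS$, such that for every $Q$-query algorithm and every $i\in[m]$,*
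$$\mathbb P\Big(|\theta_{*,i}|=\tfrac1{2\sqrt{\lambda_i}}\ \text{ and }\ \hat\theta_i\,\theta_{*,i}\le0\Big)\ge\tfrac15 . \tag{2}$$
*The probability includes the draw of the prior.*

The proof is in Appendix A.1. Most of the prior mass lies on random *codewords* $(u,w)$. The part $u$ holds $m$ signs in well-measured directions, and the part $w$ lies in $k$ poorly measured directions. The remaining mass lies on *decoys* with random weights.

The main step splits the uncertain vector $w$ into two copies that lie in orthogonal subspaces. An isotropic Gaussian kernel factorizes over these subspaces, so the copies can be resampled one at a time. This bounds every linear combination of the queried kernels at the true codeword by its values at the decoys. The random weights then mask the true codeword. The prior has entropy $O(k)$, but the algorithm still has to estimate all $m$ signs from the data.

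### 3.3 Upper Bound

Our algorithm repeatedly adds the data residual to the input of the denoiser and averages the outputs.

> **Algorithm 1:** Averaged residual denoising.
>
> 1. **Input:** $\bar\theta$, $\Lambda$, $H$.
> 2. Let $m$ attain the minimum in $\Psi_1$. If $m=d$, output $\bar\theta$.
> 3. Set $\lambda=\lambda_{m+1}$, $A=\operatorname{diag}(\min\{\lambda_i,\lambda\})$, $v=9V_1/H$, $T=\lceil\sqrt{\lambda V_1/H}\rceil$, and $x_1=\bar\theta$.
> 4. For $t=1,\dots,T$, set $z_t=D(x_t,v)$ and $x_{t+1}=x_t+A(\bar\theta-z_t)/(2\lambda)$.
> 5. **Output:** $\bar\theta$ in the first $m$ coordinates and $\frac1T\sum_{t}z_t$ in the others.

**Theorem 4.** *For every $\Lambda\succ0$, every $H\in[d]$, and every discrete prior of entropy at most $H$, Algorithm 1 makes at most $\lceil\sqrt\kappa\rceil$ denoiser calls and has error at most $44\Psi_1$.*

*Proof.* See Appendix A.3. The variational formula for the denoiser shows that each new error is, up to a noise term, negatively correlated with the sum of the earlier ones. The squared error of the average then falls as $1/T$. We stop before the noise accumulated in $x_t$ reaches the level $v$. ∎

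Since $\Psi_J\ge\sqrt{V_J/V_1}\,\Psi_1$, Theorems 2 and 4 match up to constants for every design with $V_J=\Omega(V_1)$. In particular, they settle the dependence on the condition number.

**Corollary 5.** *Let $4J\le H\le d$ and $Q\ge\lceil\sqrt\kappa\rceil$. The optimal error of a $Q$-query algorithm, in the worst case over priors of entropy at most $H$ and designs of condition number $\kappa$, is $\Theta(\min\{d,H\sqrt\kappa\})$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, take the *two-level design*, with $\lceil d/2\rceil$ eigenvalues equal to $\kappa$ and the rest equal to $1$. Then $V_J\ge H/4$, so $\Psi_J\ge\frac12\min\{d,H\sqrt\kappa\}$. ∎

Here are two more examples, both for $4J\le H\le d$.

- If $\lambda_i\propto i^{-\alpha}$ for a fixed $\alpha>0$, both bounds have order $H^{2/(2+\alpha)}d^{\alpha/(2+\alpha)}$.
- If $2J$ eigenvalues equal $1$ and the rest equal $\kappa\ge d^2/(HJ)$, then $\Psi_J\ge d/2$. So logarithmically many poorly measured directions can force the error of least squares, up to a constant.

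### 3.4 Asymptotic Efficiency

The prior in Theorem 2 depends on the scale of the design. The consistency theorem of [1] fixes the prior and lets the design grow. The gap remains in that regime.

**Theorem 6.** *Fix $\Lambda_0\succ0$, $H\in[d]$, and an algorithm that makes at most $Q$ queries on each design $N\Lambda_0$, $N=1,2,\dots$. Let $\hat\theta_N$ be its output and $\tilde\theta_N$ an exact posterior sample. There is one countably supported prior in the unit ball for which*
$$\limsup_{N\to\infty}\frac{\operatorname{err}(\hat\theta_N)}{\operatorname{err}(\tilde\theta_N)}\ge c\,\frac{\Psi_J}{H}.$$

*Proof.* See Appendix A.4. We mix independent copies of the prior in Lemma 3 at rapidly decreasing scales. ∎

For the two-level design with $H=4J\le d$, the ratio is $\Omega(\min\{\sqrt\kappa,\ d/\log(2dQ)\})$. So for large $d$ and $\kappa$, no sampler with a fixed number $Q\le e^{cd}$ of calls has the asymptotic error of the exact posterior for all priors.

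## 4 Application to Contextual Bandits

In round $t\in[n]$, an agent sees a context $x_t$, takes an action $a_t\in\{-1,1\}$, and receives $a_tx_t^\top\theta_*$ plus standard Gaussian noise. Its Bayes regret is
$$R(n)=\sum_{t=1}^n\mathbb E\big[|x_t^\top\theta_*|-a_tx_t^\top\theta_*\big].$$

**Theorem 7.** *Let $d$ be even, let $J\le H\le d$, and let $n\ge Cd^3$ be a multiple of $d$. There is a fixed sequence of contexts in the unit ball with the following property. For every agent that makes at most $Q$ queries in total, there is a prior on at most $e^H$ points of the unit ball such that*

- *the agent has $R(n)\ge\sqrt{dn}/10$, and*
- *exact Thompson sampling has $R(n)\le6\sqrt{Hn}$.*

*Proof.* See Appendix A.5. The contexts form a two-level design, and half of the actions are guesses of the signs in Lemma 3. ∎

The agent DiffTS of [1] makes $Q=nT$ queries. When $n$ and $T$ are polynomial in $d$, we can take $H=O(\log d)$. A regret bound of order $\sqrt{Hn}$ for all priors is therefore impossible for DiffTS with a perfect model, and for any replacement with polynomially many calls.

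## 5 Related Work

The closest lower bounds concern posterior sampling. Gupta et al. [4] prove that it is intractable from approximate scores if one-way functions exist. Bruna and Han [5] derive hardness with exact denoisers from Ising models, and give a sufficient condition for tractability that involves the condition number. Moitra et al. [6] prove hardness for a rank-one quadratic tilt unless $\mathrm{NP}\subseteq\mathrm{BPP}$. They also observe that shifting the input of the score tilts the prior linearly, a fact that underlies Algorithm 1. These results do not determine how well an algorithm can predict when it is not required to sample. Our lower bound applies to this easier task, uses no complexity assumption, and has a matching algorithm.

Unconditional query lower bounds are known for sampling from the prior itself [7, 8, 9]. They also use random codebooks. They are polynomial in $d$ and rely on the sampler having to tolerate errors in the score. Ours holds for algorithms that are promised exact answers. Two of its ingredients are familiar: the product bound on leverage scores in tensor products [10], and the use of Gaussian rotation invariance against adaptive linear queries [11]. In sparse regression, Zhang et al. [12] prove a conditional gap governed by the restricted eigenvalue, for estimators that must output sparse vectors.

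The update in Algorithm 1 is a linearized Bregman iteration [13] with a denoiser in place of shrinkage. Its analysis combines an exponential-weights risk bound, in the spirit of Leung and Barron [14], with Blackwell's averaging argument [15]. Recent work on plug-and-play methods with exact denoisers gives convergence rates [16] and recovery bounds under restricted conditioning [17]. We are not aware of an earlier bound of order $H\sqrt\kappa$.

Diffusion priors for bandits were studied in [1, 18, 19], with a regret analysis for linear diffusion models in [19]. Entropy bounds for exact Thompson sampling are due to Russo and Van Roy [20].

## 6 Conclusions

A denoiser trained with noise covariance $\Lambda^{-1}$ would return the posterior mean in one call. The factor $\sqrt\kappa$ in Corollary 5 is thus the worst-case price of training with isotropic noise before the design is known. Three limitations remain.

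**Scope of the lower bound.** The priors are worst-case and access is by queries. Structured priors, or access to network weights, may allow smaller errors.

**Scope of the upper bound.** Algorithm 1 needs an exact denoiser at the points it visits. It returns an estimate and not a posterior sample.

**The weakest directions.** Our two bounds need not match when the $J-1$ largest noise variances dominate $V_1$.

## A Proofs and Supporting Lemmas

The published facts (F1)–(F4) used below are stated in Appendix A.6.

### A.1 Proof of Lemma 3

All atoms will vanish outside the first $m$ and the last $k$ coordinates. We write them as $(u,w)\in\mathbb R^m\times\mathbb R^k$, where $w_i$ is coordinate $d+1-i$. Let
$$\Gamma=\operatorname{diag}(\gamma_{\max\{i,j_0\}})_{i\in[k]},\qquad r=\sqrt S/2 .$$
Then $\operatorname{tr}\Gamma=S$ and $\max_i\Gamma_{ii}\le S/j_0$. The observation noise on $w_i$ has variance $\gamma_i\ge\Gamma_{ii}$. We lower it to $\Gamma_{ii}$. This loses no generality, because the algorithm can add the missing noise.

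A *codeword* $(u,w)$ has independent uniform entries $u_i=\pm1/(2\sqrt{\lambda_i})$ and an independent $w\sim\mathcal N(0,\Gamma)$. By the assumptions of the lemma,
$$\|u\|^2\le\frac m{4\lambda_m}\le\frac km\,r^2\le\frac{r^2}{16}. \tag{3}$$

Suppose that $\theta_*$ is a codeword, and let $\mu$ be half of the $w$-part of $\bar\theta$. Given $u$ and $\bar\theta$, we have $w\sim\mathcal N(\mu,\Gamma/2)$. Call $\mu$ *typical* if $\mu^\top\Gamma^{-1}\mu\le k$. Since $\mu\sim\mathcal N(0,\Gamma/2)$, this fails with probability $\mathbb P(\chi_k^2>2k)\le e^{-k/8}\le0.01$.

**Step 1: A reference measure.** Let $O$ be a uniformly random $m\times k$ matrix with orthonormal columns. Let $Y,Y'\sim\mathcal N(0,\Gamma/4)$, with $O,Y,Y'$ independent, and put $X=OY'$. Define $\nu_{u,\mu}$ as the law of $(u+X,\mu+Y)$.

Define $\nu$ as the law of $(X_0,Y)$, where $X_0\in\mathbb R^m$ is rotation invariant and independent of $Y$, and $\log\|X_0\|$ is uniform on $[\log(r/4),\log(4r)]$. This measure does not depend on $u$ or $\mu$. We claim that for typical $\mu$ and every measurable set $F$,
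$$\nu_{u,\mu}(F)\le4e^{-j_0/8}+e^{9k}\nu(F). \tag{4}$$

Consider the three events
$$\tfrac r2\le\|X\|\le2r,\qquad \langle X,u\rangle\le\|X\|\,\|u\|\sqrt{k/m},\qquad 4\mu^\top\Gamma^{-1}Y\le2k .$$
The variable $\|X\|^2$ is a weighted chi-square whose weights sum to $r^2$ and are at most $r^2/j_0$. By (F1) with $x=j_0/8$, the first event fails with probability at most $2e^{-j_0/8}$. By (F2), the second fails with probability at most $e^{-k/2}$. The third concerns a centered Gaussian of variance at most $4k$, and also fails with probability at most $e^{-k/2}$. It remains to bound the density ratio when all three hold.

The variable $\log\|X\|$ is the sum of $\log\chi_k$ and an independent variable. Its density is therefore at most the maximum density of $\log\chi_k$, which is at most $\sqrt k$ by Stirling's formula. Let $\omega_m$ be the area of the unit sphere in $\mathbb R^m$. Then the density of $X$ at $x$ is at most $\sqrt k\,\|x\|^{-m}/\omega_m$.

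By (3), we have $r/4\le\|u+x\|\le4r$ on the first event. So the density of $X_0$ at $u+x$ is $\|u+x\|^{-m}/(\omega_m\log16)$. Also $\|u\|/\|x\|\le2\sqrt{k/m}$, and the second event gives
$$\|u+x\|^2/\|x\|^2\le1+8k/m .$$
The density ratio in the first block is thus at most $3\sqrt k\,e^{4k}$. In the second block it equals $\exp(4\mu^\top\Gamma^{-1}Y+2\mu^\top\Gamma^{-1}\mu)\le e^{4k}$. The product is at most $e^{9k}$, which proves (4).

**Step 2: The decoys.** A list of queries $(x_q,v_q)_{q\le Q}$ defines the *query space*
$$\mathcal V=\Big\{\theta\mapsto p_0+\sum_{q}p_q(\theta)\,e^{-\|x_q-\theta\|^2/2v_q}\ :\ p_0\in\mathbb R,\ \deg p_q\le2\Big\}.$$
Consider all sets $\{\theta:|f(\theta)|\ge t\}$, where $t\in\mathbb R$ and $f$ belongs to any query space. By (F3), this class has VC dimension polynomial in $d$ and $Q$, and hence at most $e^{O(k)}$.

By (F4), a sample of $e^{O(k)}$ points from $\nu$ meets every such set of $\nu$-measure at least $e^{-10k}$, with probability at least $3/4$. By (F1) and a union bound, all of its points have squared norm $O(kS)$ with probability at least $3/4$. Fix a set $\mathcal D$ with both properties. We call a point $\theta$ *covered* for $\mathcal V$ if
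$$|f(\theta)|\le L\max_{z\in\mathcal D}|f(z)|\qquad\text{for all }f\in\mathcal V. \tag{5}$$

**Step 3: Most codewords are covered.** Fix $\mathcal V$, $u$, and a typical $\mu$, and let $w\sim\mathcal N(\mu,\Gamma/2)$. We show that $(u,w)$ is covered with probability at least $0.99$.

Draw $O$ as in Step 1, independently of $w$. For $a,b\in\mathbb R^k$, let
$$\vartheta(a,b)=(u,0)+\tfrac12(Oa,a)+\tfrac12(-Ob,b).$$
Then $\vartheta(w,w)=(u,w)$. The vectors $(Oa,a)$ and $(-Ob,b)$ are orthogonal for all $a,b$. Hence each Gaussian kernel, evaluated at $\vartheta(a,b)$, is a function of $a$ times a function of $b$. After multiplying these factors by monomials of degree at most $2$, we obtain function spaces $\mathcal G,\mathcal G'$ of dimension at most $R=(Q+1)(d+1)^2$ such that
$$f\circ\vartheta\in\mathcal G\otimes\mathcal G'\qquad\text{for all }f\in\mathcal V .$$
These spaces depend only on $\mathcal V$, $u$, and $O$.

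Draw independent copies $a_1,\dots,a_L,b_1,\dots,b_L$ of $w$, independent of $O$, and put $a_0=w$. With $0/0=0$, the leverage scores
$$\ell_i=\sup_{g\in\mathcal G}\frac{g(a_i)^2}{\sum_{p=0}^Lg(a_p)^2},\qquad i=0,\dots,L,$$
are the diagonal entries of an orthogonal projection of rank at most $R$. By exchangeability, $\mathbb E\ell_0\le R/L$. So $\ell_0\le1/2$ except with probability $2R/L$. In that case $g(w)^2\le\sum_{i=1}^Lg(a_i)^2$ for all $g\in\mathcal G$. The same holds for $\mathcal G'$ and the points $b_i$. We apply these bounds to one argument at a time. Except with probability $4R/L$,
$$f(u,w)^2\le\sum_{i=1}^Lf(\vartheta(a_i,w))^2\le\sum_{i,i'=1}^Lf(\vartheta(a_i,b_{i'}))^2\qquad\text{for all }f\in\mathcal V. \tag{6}$$

By Markov's inequality, (6) has conditional probability at least $1/2$ given $w$, for all $w$ outside a set of probability $8R/L=0.01$. Fix such a $w$ and any $f\in\mathcal V$, and let $F=\{\theta:|f(\theta)|\ge|f(u,w)|/L\}$. Whenever (6) holds, one of the $L^2$ points $\vartheta(a_i,b_{i'})$ lies in $F$. Each of them has law $\nu_{u,\mu}$, because $(a_i-b_{i'})/2\sim\mathcal N(0,\Gamma/4)$ and $(a_i+b_{i'})/2\sim\mathcal N(\mu,\Gamma/4)$ are independent. Therefore
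$$\nu_{u,\mu}(F)\ge\frac1{2L^2}\ge5e^{-j_0/8}.$$
By (4), $\nu(F)\ge e^{-10k}$. So $F$ meets $\mathcal D$, which gives (5).

**Step 4: The prior.** Let $\tau=50L$ and $M=1100(Q+1)\tau|\mathcal D|^2$. Draw independent codewords $\theta_1,\dots,\theta_M$ and independent weights $W_z\sim\mathcal N(10\tau|\mathcal D|,\tau^2)$ for $z\in\mathcal D$. Define the signed measure
$$\tilde P=\sum_{l=1}^M\delta_{\theta_l}+\sum_{z\in\mathcal D}W_z\delta_z .$$
The prior $P$ is obtained by replacing each $W_z$ with $|W_z|$ and normalizing. It has $e^{O(k)}$ atoms.

We compare the real experiment with two others. In both, $\theta_*=\theta_1$ and sample queries return uniform draws from $\theta_2,\dots,\theta_M$.

- In *Experiment 1*, the integrals (1) are taken against $\tilde P$. The algorithm first receives the total mass and normalizes the answers itself.
- *Experiment 0* is the same, with $\tilde P-\delta_{\theta_1}$ in place of $\tilde P$.

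On answers that no prior could produce, the algorithm is extended arbitrarily within its query budget.

The real experiment can be coupled with Experiment 1, after relabeling the codewords, unless one of three events occurs.

- Some $W_z$ is negative. By Chebyshev's inequality, this has probability at most $0.01$.
- Either $\theta_*$ or one of the $Q$ samples is a decoy. Since $\mathbb E\sum_z|W_z|\le11\tau|\mathcal D|^2$, this has probability at most $0.01$.
- A sample repeats the index of $\theta_*$. This has probability at most $Q/M\le0.01$.

**Step 5: Removing the true codeword.** In Experiment 0, the queries are determined by $\bar\theta$ and by variables that are independent of $(\theta_1,\bar\theta)$. Given all of these and $u$, the space $\mathcal V$ is fixed and $w\sim\mathcal N(\mu,\Gamma/2)$. By Step 3 and the bound on atypical $\mu$, the point $\theta_1$ is covered for the final query space with probability at least $0.98$.

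Now condition on all underlying random variables except the weights $W$. This makes the algorithm deterministic. Stop it just before any query that would make $\theta_1$ uncovered. After we subtract the contribution of $\theta_2,\dots,\theta_M$, each scalar answer in Experiment $\iota\in\{0,1\}$ has the form
$$\sum_{z\in\mathcal D}W_zf(z)+\iota f(\theta_1),$$
where $f\in\mathcal V$ is determined by the earlier answers.

Apply Gram–Schmidt to the successive functions, using the inner product of $\ell_2(\mathcal D)$. If a residual function vanishes on $\mathcal D$, then it vanishes at $\theta_1$ by (5). That answer is the same function of the earlier answers in both experiments, and we discard it. Let $f_1,f_2,\dots$ be the remaining orthonormal functions. By rotation invariance of the Gaussian, the answer for $f_p$, minus $\sum_z\mathbb E[W_z]f_p(z)$, has conditional law $\mathcal N(\iota f_p(\theta_1),\tau^2)$ given the past.

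Applying (5) to $f=\sum_pf_p(\theta_1)f_p$ gives $\sum_pf_p(\theta_1)^2\le L^2$ on every stopped run. By the chain rule, the KL divergence between the stopped transcripts is at most $L^2/(2\tau^2)$. By Pinsker's inequality, their total variation distance is at most $L/(2\tau)=0.01$.

Couple the stopped transcripts optimally and then average over the conditioning. The full runs of Experiments 0 and 1 agree except with probability $0.01+0.02$.

**Step 6: The signs.** In Experiment 0, the only information about $u_i$ is $\sqrt{\lambda_i}\,\bar\theta_i\sim\mathcal N(\pm\frac12,1)$. So $\hat\theta_iu_i\le0$ with probability at least $\mathbb P(\mathcal N(0,1)>\frac12)>0.3$. By Steps 4 and 5, the event in (2) has probability at least $0.24$ in the real experiment.

Finally, by (F1) and a union bound, all codewords have squared norm $O(kS)$ with probability at least $0.99$. We condition the random prior on this event. The probability in (2) remains at least $0.23$. ∎

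### A.2 Proof of Theorem 2

First take the uniform prior on the $2^H$ points with $\theta_i=\pm1/(2\sqrt{\lambda_i})$ for $i\le H$ and zeros elsewhere. As in Step 6, each sign is missed with probability at least $0.3$, even if the prior is known. Each miss costs at least $1/4$. So the error is at least $0.075H$, which proves the claim when $\Psi_J<32H$.

Now let $\Psi_J\ge32H$. Then $V_J>0$, so $H\ge J$. We may assume that $C_1\ge32$ and that $C$ is large enough for $J\ge2C_1j_0$. Set
$$k=\lfloor H/C_1\rfloor,\qquad m=\lfloor k\Psi_J/(2H)\rfloor .$$
Then $k\ge j_0$ and $16k\le m\le\Psi_J/2\le d/2$. Also $m\ge\Psi_J/(8C_1)$.

Using $m-1$ in the definition of $\Psi_J$ gives $\sqrt{H\lambda_mV_J}\ge\Psi_J/2$. The sequence $\gamma_{\max\{i,j_0\}}$ is nonincreasing, so $S\ge(k/H)V_J$. Therefore
$$k\lambda_mS\ge(k/H)^2\,H\lambda_mV_J\ge m^2 .$$
Lemma 3 now gives a random prior on at most $e^{C_1k}\le e^H$ points with average error at least $m/20$. Some realization has at least this error. ∎

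### A.3 Proof of Theorem 4

The case $m=d$ is immediate. Otherwise $T\le\lceil\sqrt\kappa\rceil$, because $V_1/H\le1/\lambda_d$.

Condition on $\theta_*$ and let $K=-\log P(\{\theta_*\})$. The algorithm commutes with translations of the prior and the data, so we take $\theta_*=0$. Let $s_t=z_1+\dots+z_t$ with $s_0=0$. Let $e$ be the projection of $\bar\theta$ onto the last $H$ coordinates, so that $\mathbb E\|e\|^2=V_1$. Then
$$x_t=e+g_t-\frac{As_{t-1}}{2\lambda},\qquad g_t=\bar\theta-e+\frac{t-1}{2\lambda}A\bar\theta .$$

**The noise term.** The coordinates of $g_t$ are independent centered Gaussians. Each coordinate of $\bar\theta-e$ has variance at most $V_1/H$, and each coordinate of $A\bar\theta$ has variance at most $\lambda$. For $t\le T$, the standard deviation of each coordinate of $g_t$ is therefore at most
$$\sqrt{V_1/H}+\frac{t-1}{2\sqrt\lambda}\le\frac32\sqrt{V_1/H}=\frac{\sqrt v}2 .$$
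Define
$$\zeta_t=\log\int\exp\Big(\frac{\langle g_t,\theta\rangle}v-\frac{\|\theta\|^2}{8v}\Big)dP(\theta).$$
Then $\mathbb Ee^{\zeta_t}\le1$, and so $\mathbb E\zeta_t\le0$.

**One denoiser call.** The vector $z_t$ is the mean of the distribution $q_t\propto\exp(\langle x_t,\theta\rangle/v-\|\theta\|^2/2v)\,P$. The atom at $0$ makes the normalizing constant at least $e^{-K}$. Hence
$$\frac{\langle x_t,z_t\rangle}v-\frac{\mathbb E_{q_t}\|\theta\|^2}{2v}-\mathrm{KL}(q_t\,\|\,P)\ge-K .$$
The Donsker–Varadhan inequality gives
$$\frac{\langle g_t,z_t\rangle}v-\frac{\mathbb E_{q_t}\|\theta\|^2}{8v}-\mathrm{KL}(q_t\,\|\,P)\le\zeta_t .$$
Subtract the two and use $\mathbb E_{q_t}\|\theta\|^2\ge\|z_t\|^2$ to get
$$\frac{\langle As_{t-1},z_t\rangle}{2\lambda}+\frac38\|z_t\|^2\le v(K+\zeta_t)+\langle e,z_t\rangle .$$
Since $\langle e,z_t\rangle\le2\|e\|^2+\|z_t\|^2/8$ and $A\preceq\lambda I$,
$$\|s_t\|_A^2-\|s_{t-1}\|_A^2\le2\langle As_{t-1},z_t\rangle+\lambda\|z_t\|^2\le4\lambda\big[v(K+\zeta_t)+2\|e\|^2\big].$$

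**Averaging.** Sum over $t$ and take expectations over the noise and over $\theta_*$, for which $\mathbb EK\le H$. This gives
$$\mathbb E\|s_T/T\|_A^2\le\frac{4\lambda(vH+2V_1)}T=\frac{44\lambda V_1}T\le44\sqrt{H\lambda V_1}.$$
The matrices $A$ and $\Lambda$ agree beyond coordinate $m$, and the first $m$ coordinates contribute error $m$. The total is at most $44\Psi_1$. ∎

### A.4 Proof of Theorem 6

The ratio is at least $1/2$ for any two-point prior, because a posterior sample has twice the Bayes error. So assume $\Psi_J\ge32H$ and take $k,m$ as in Appendix A.2. They do not depend on $N$.

Let $N_1<N_2<\dots$ be deterministic integers, to be chosen below. Let $P_l$ be independent draws of the prior in Lemma 3 for the designs $N_l\Lambda_0$, each translated by $2^{-l}$ along the first coordinate. Before translation, the radius of $P_l$ is $O(N_l^{-1/2})$, with a constant that does not depend on $l$. We take $N_l$ large enough that this radius is at most $2^{-l}/8$. Define
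$$P=\sum_{l\ge1}p_lP_l,\qquad p_l\propto(2d)^{-l}.$$

**Error of the algorithm.** Condition on $\theta_*$ being drawn from $P_l$, and reveal the other components to the algorithm. One query to $P$ can then be answered with one query to $P_l$, so Lemma 3 applies after translation.

Let $\xi_l\in[0,m]$ be the expected number of events (2) at $N=N_l$, given all components and given that $\theta_*$ is drawn from $P_l$. Then $\mathbb E\xi_l\ge m/5$, so $\mathbb P(\xi_l\ge m/10)\ge1/10$. With probability at least $1/10$, this event occurs for infinitely many $l$. For those $l$, the error at $N_l$ is at least $p_lm/40$.

**Bayes error.** Let $B_i$ be the slab of points whose first coordinate lies in $[\frac34 2^{-i},\frac32 2^{-i})$. At $N=N_l$, consider the following estimator. If $\bar\theta\in B_i$ for some $i\le l$, output the posterior mean under $P_i$. Otherwise output $\bar\theta$.

Suppose that $|\bar\theta_1-\theta_{*,1}|<2^{-l}/16$. Then this estimator uses the correct component if its index is at most $l$, and outputs $\bar\theta$ otherwise. The opposite event has probability exponentially small in $N_l$. Since all atoms lie in the unit ball, its contribution to the error is at most $p_l$ for large $N_l$.

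Component $l$ contributes at most $2Hp_l$ by Lemma 1. The later components contribute at most $d\sum_{i>l}p_i\le p_l$.

Each earlier component has finite support, so its Bayes error tends to $0$ as $N_l\to\infty$. This error is also at most $2H$. By dominated convergence, we can choose $N_l$ so that the expected contribution of the earlier components is at most $2^{-l}p_l$. By the Borel–Cantelli lemma, their contribution is almost surely at most $p_l$ for all large $l$.

So an exact posterior sample has error at most $2(2H+3)p_l$ for all large $l$, almost surely. For some realization of $P$, the ratio is therefore at least $m/(400H)$ infinitely often. Since $m\ge\Psi_J/(8C_1)$, the claim follows. ∎

### A.5 Proof of Theorem 7

Let $m=d/2$, $k=\lfloor H/C_1\rfloor$, and $\kappa=(m/k)^2$. With $e_i$ the standard basis, let the contexts cycle through
$$e_1,\ \dots,\ e_m,\ e_{m+1}/\sqrt\kappa,\ \dots,\ e_d/\sqrt\kappa .$$

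**Lower bound.** The agent can be simulated from the nonadaptive observations $y_t=x_t^\top\theta_*+\varepsilon_t$ by giving it the reward $a_ty_t$. These observations have $\lambda_1=\dots=\lambda_m=n/d$ and $S=k\kappa d/n$. Thus $k\lambda_mS=m^2$. We also have $k\ge j_0$ and $16k\le m\le d-k$, so Lemma 3 applies. The atoms have squared norm at most $C_1kS\le C_1d^3/n\le1$.

In each of the $n/2$ rounds with $x_t=e_i$ and $i\le m$, the action $a_t$ is a $Q$-query guess of the sign of $\theta_{*,i}$. By (2), the round has regret $\sqrt{d/n}$ with probability at least $1/5$. So the regret averaged over the random prior is at least $\sqrt{dn}/10$, and some realization attains this.

**Exact Thompson sampling.** Let $\tilde\theta_t$ be the posterior sample in round $t$. It has the same law as $\theta_*$, so the expected regret of the round is
$$\mathbb E\big[a_tx_t^\top(\tilde\theta_t-\theta_*)\big]\le\mathbb E\big|x_t^\top(\tilde\theta_t-\theta_*)\big| .$$
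Apply Lemma 1 to the first $i$ cycles. Further data cannot increase the expected posterior variance, so the sum of $\mathbb E(x_t^\top(\tilde\theta_t-\theta_*))^2$ over cycle $i+1$ is at most $4H/i$. By the Cauchy–Schwarz inequality, that cycle has regret at most $2\sqrt{dH/i}$. The first cycle has regret at most $2d$. Summing gives $R(n)\le2d+4\sqrt{Hn}\le6\sqrt{Hn}$. ∎

### A.6 Supporting Lemmas

**(F1)** [22, Lemma 1]. Let $Z=\sum_i\alpha_i(G_i^2-1)$, with $\alpha_i\ge0$ and independent standard Gaussians $G_i$. For $x>0$, each of the events $Z\ge2\|\alpha\|\sqrt x+2\|\alpha\|_\infty x$ and $Z\le-2\|\alpha\|\sqrt x$ has probability at most $e^{-x}$.

**(F2)** [23, Lemma 2.2]. If $\omega$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P(\omega_1>t)\le e^{-mt^2/2}$ for $0\le t<1$.

**(F3)** [24]. Suppose that a class of sets has $p$ real parameters, and that membership can be decided with $t$ arithmetic operations, exponentials, and comparisons. Then its VC dimension is $O(p^2t^2)$.

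**(F4)** [25]. Consider a class of sets with a Borel parameterization and VC dimension $\Delta\ge1$. Let $\nu$ be a probability measure and $0<\epsilon\le1/2$. With probability at least $3/4$, an independent sample of size $O((\Delta/\epsilon)\log(1/\epsilon))$ from $\nu$ meets every set in the class of measure at least $\epsilon$.
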